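# The Price of Vote Shares in Approval-Based Apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approval-based apportionment, voters approve sets of parties, and $k$ seats are divided among the parties. A *composed rule* first converts the ballots into vote shares that do not depend on $k$, and then applies a classical apportionment method. We determine, up to constant factors, how well such rules can approximate core stability when that method is D'Hondt or the Balinski–Young quota method. Let $\mu$ be the smaller of the number of voters and the number of parties. If the rule must satisfy extended justified representation, the optimal worst-case factor is $\Theta(\log\mu)$ for both methods. If instead every vote must be split among parties that the voter approves, it is $\Theta(\log\log\mu)$ for both. Without either requirement the methods differ: the factor is $\Theta(\log\log\mu/\log\log\log\mu)$ for D'Hondt and constant for the quota method. All upper bounds are attained by committee monotonic rules whose vote shares are computable in polynomial time.

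## 1 Introduction

Proportional elections are usually counted in two stages. Each party's share of the vote is announced, and a fixed formula then turns shares into seats. The first stage ignores the size of the legislature, and the second never looks at a ballot.

Brill et al. (2019) showed that this procedure can be kept when voters approve several parties. A *portioning method* computes shares from the approval ballots, and an *apportionment method* rounds them. For the second stage they single out D'Hondt and the quota method, the two standard methods that satisfy lower quota and avoid the Alabama paradox. They prove that majoritarian portioning, followed by either method, satisfies extended justified representation (EJR). An example shows that this rule fails the stronger axiom of core stability, which Proportional Approval Voting (PAV) satisfies in this setting.

We ask how much stability is lost *by passing through vote shares at all*, however the shares are chosen. Neither stage looks harmful on its own. Nash portioning is core stable before rounding (Aziz et al., 2019), and rounding costs each party less than one seat. The difficulty is that a single vector of shares has to serve every house size. Small houses need the shares to be concentrated on few parties, whereas large houses may need them to be spread over many.

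### 1.1 Related Work

The closest results besides those of Brill et al. are due to Aziz et al. (2024). They study majoritarian portioning (Speroni di Fenizio and Gewurz, 2019) as a rule for dividing a continuous budget, and show that its core approximation factor is $\Theta(\log n)$ for $n$ voters. Our Proposition 4.4 is a rounded version of their upper bound. Their lower bound concerns that one rule, while ours apply to every portioning method in the relevant class. They also introduce *sequential payment rules*, in which voters pay for several alternatives in turn. Our harmonic portioning shares this idea, but its payments depend on the amounts already allocated.

Gölz and Yaghoubizade (2026) relate apportionment to portioning by letting the house size tend to infinity. We go in the other direction and round one portioning at all finite sizes.

Approximate cores were studied by Fain et al. (2018), Peters and Skowron (2020), Jiang et al. (2020), and Munagala et al. (2022). From the last two papers we borrow the idea of sampling a committee and then separately serving the voters whom the sample fails. Becker et al. (2026) prove that the exact core is nonempty even in candidate-approval elections. These constructions have access to both the ballots and the committee size.

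### 1.2 Contributions

Table 1 lists the best worst-case core approximation factor of a composed rule. The guarantee must hold for all committee sizes, and $\mu=\min\{n,m\}$ for $n$ voters and $m$ parties.

| Requirement | D'Hondt | Quota method | Results |
|---|---|---|---|
| Composed rule satisfies EJR | $\Theta(\log\mu)$ | $\Theta(\log\mu)$ | 3.2, 4.4 |
| Votes are split among approved parties | $\Theta(\log\log\mu)$ | $\Theta(\log\log\mu)$ | 3.4, 4.6 |
| None | $\Theta\left(\frac{\log\log\mu}{\log\log\log\mu}\right)$ | $\Theta(1)$ | 3.5, 4.7, 4.8 |

*Table 1. Optimal factors. Our lower-bound profiles bound both $n$ and $m$, so the table also holds with $n$ or $m$ in place of $\mu$.*

By the first row, no portioning method makes either apportionment method core stable, and the rule of Brill et al. is asymptotically optimal subject to EJR. By the second, dropping EJR allows an exponential improvement, which we obtain from a simple generalization of majoritarian portioning. The third row separates two apportionment methods that play interchangeable roles in the work of Brill et al.

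## 2 The Model

A *profile* consists of voters $N=\{1,\dots,n\}$, a set $P$ of $m$ parties, and a nonempty ballot $A_i\subseteq P$ for each voter. Let $N_p$ be the set of supporters of party $p$. For $x:P\to\mathbb R_{\ge0}$, write $x(Q)=\sum_{p\in Q}x(p)$, $|x|=x(P)$, and $u_i(x)=x(A_i)$. A *committee* is such a vector with integer entries. For committee size $k$, the quota of $S\subseteq N$ is $q(S)=\lfloor k|S|/n\rfloor$.

**Definition 2.1.** Let $\alpha\ge1$. A committee $W$ of size $k$ is *$\alpha$-core stable* if there are no nonempty $S\subseteq N$ and committee $T$ with $|T|\le q(S)$ such that
$$u_i(T)\ge\alpha\,(u_i(W)+1)\qquad\text{for all } i\in S.$$

The case $\alpha=1$ is core stability. It implies *EJR*, which demands that every nonempty group $S$ with a commonly approved party contain a voter with $u_i(W)\ge q(S)$. Both axioms originate with Aziz et al. (2017).

A *portioning* is a vector $r\ge0$ with $|r|=1$, and a *portioning method* assigns one to every profile. A portioning is *decomposable* if it arises from each voter splitting $1/n$ among parties she approves (Brandl et al., 2022). It *respects single-party ballots* if $r(p)\ge|\{i:A_i=\{p\}\}|/n$ for all $p$. The first property implies the second.

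An *apportionment method* maps $r$ and $k$ to a committee of size $k$. *D'Hondt* gives each successive seat to a party maximizing $r(p)/(s(p)+1)$, where $s(p)$ counts its seats so far. The *quota method* does the same, but for the $j$th seat considers only parties with $s(p)<j\,r(p)$. We use the following facts (Balinski and Young, 1975, 1982).

- Both methods satisfy *lower quota*, $W(p)\ge\lfloor kr(p)\rfloor$. The quota method also satisfies *upper quota*, $W(p)\le\lceil kr(p)\rceil$.
- With ties broken in a fixed order, both are *committee monotonic*: no party loses a seat when $k$ grows.
- For every D'Hondt outcome there is a divisor $d>0$ such that, with $\gamma=1$,
$$r(p)/d-1\le W(p)\le\gamma\,r(p)/d\qquad\text{for all }p.\tag{1}$$

A *composed rule* applies a portioning method and then an apportionment method. Our bounds do not depend on how ties are broken.

## 3 Limits of Composed Rules

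Each lower bound in this section uses a family of profiles indexed by an integer $L$. The entries of Table 1 follow by taking the largest $L$ for which both $n$ and $m$ are at most $\mu$.

### 3.1 Preliminaries

An apportionment method may give leftover seats to parties with very small shares. We first construct additional voters who absorb these seats.

Take a profile with $n_0$ voters and an integer $c\ge2$. Its *$c$-padding* adds $n_0$ parties with $c$ supporters each and $n_0$ parties with $c-1$ supporters each. All these supporters are new voters who approve a single party. Thus $n=2cn_0$.

**Lemma 3.1.** *Let $r$ respect single-party ballots in the $c$-padding. Then the original parties have total share at most $n_0/n$. Moreover, for $k\le n/2$, both D'Hondt and the quota method satisfy $W(p)\le(k+4n_0)\,r(p)$ for all $p$.*

*Proof.* The new parties have total share at least $1-n_0/n$, which gives the first claim.

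Consider the $j$th seat, where $j\le k$, and put $w=jc/n=j/(2n_0)$. Since $j/n\le1/2$,
$$\sum_{p\text{ new}}\lceil jr(p)\rceil\ \ge\ n_0\left(\lceil w\rceil+\lceil w-\tfrac12\rceil\right)=n_0\lceil2w\rceil\ge j.$$
Only $j-1$ seats have been assigned, so some new party $p'$ has $s(p')<jr(p')$. Both methods therefore consider $p'$. As $r(p')\ge(c-1)/n\ge1/(4n_0)$, its quotient is at least $1/(j+1/r(p'))\ge1/(k+4n_0)$. The winner's quotient is no smaller. Applying this to the last seat won by $p$ gives $r(p)/W(p)\ge1/(k+4n_0)$. ∎

### 3.2 EJR Forces a Logarithmic Factor

In the following profile, EJR forces almost the whole share of the original voters onto parties that serve them inefficiently.

**Theorem 3.2.** *For every multiple $L\ge280$ of $4$, there is a profile with $n,m\le2^{O(L)}$ with the following property. Every composed rule that uses D'Hondt or the quota method and satisfies EJR fails $(L/280)$-core stability on this profile for some $k$.*

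*Proof.* There are $\ell=2^{L+3}$ *public* parties. For each level $j=0,\dots,L-1$, partition them into blocks of size $2^j$. For each block, create a *cell* of $2^j$ voters who approve that block. Group the cells of each level into *clubs* of 16 cells, and give each club a *private* party approved by exactly its members. This yields $n_0=L\ell$ original voters. Take the $c$-padding with $c=3Ln_0$, so that $n=6Ln_0^2$.

Let $r$ be the chosen portioning. If $a$ voters approve only $p$, then EJR gives $W(p)\ge\lfloor ka/n\rfloor$, while lower quota for the other parties gives $W(p)\le kr(p)+m$. Letting $k\to\infty$ shows that $r$ respects single-party ballots, so Lemma 3.1 applies.

Put $x=(n+5n_0^2)\,r$, and let $X_{\rm pub}$ and $X_{\rm priv}$ be its totals on the public and private parties. Then
$$X_{\rm pub}+X_{\rm priv}\le(n+5n_0^2)\,n_0/n\le n_0+\ell.\tag{2}$$

Let $U$ be a set of at least two original voters with a commonly approved party. At $k=\lceil n/|U|\rceil\le n/2$, EJR requires a seat for some party $p$ approved by a member of $U$. By Lemma 3.1,
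$$1\le(n/|U|+5n_0)\,r(p)\le x(p)/|U|.\tag{3}$$

Call a level-$j$ voter *covered* if she approves a public party with $x(p)\ge8\cdot2^j$. Consider a level-$j$ club with private party $p'$ and $C$ covered members. We claim that
$$x(p')\ge16\cdot2^j-2C.$$
This is trivial if $C>8\cdot2^j$. Otherwise, apply (3) to the set $U$ of uncovered members. Since $|U|\ge8\cdot2^j$, the party obtained cannot be public. Hence $x(p')\ge|U|=16\cdot2^j-C$.

A public party $p$ covers one cell on each level with $2^j\le x(p)/8$, and thus at most $x(p)/4$ voters. Summing the claim over all clubs gives $X_{\rm priv}\ge n_0-X_{\rm pub}/2$. Together with (2), this yields $X_{\rm pub}\le2\ell$.

Now let $k=n/2$, so that $W\le x$ by Lemma 3.1. Let $\sigma_i$ be the size of voter $i$'s cell. A public party is approved by $L$ cells and a private party by 16. Therefore
$$\sum_{i\text{ original}}\frac{u_i(W)+1}{\sigma_i}\le LX_{\rm pub}+16X_{\rm priv}+n_0\le35n_0.$$
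So the set $S$ of original voters with $u_i(W)+1\le70\sigma_i$ has at least $n_0/2$ members, and $q(S)\ge n_0/4$. Let $T$ give $L/4$ seats to each public party. Then $|T|=n_0/4$, and every $i\in S$ has $u_i(T)=L\sigma_i/4\ge(L/280)(u_i(W)+1)$. ∎

Because core stability implies EJR, no composed rule using either method is core stable.

### 3.3 Lower Bounds without EJR

We next define a profile $G_L$ in which different voters need shares of different magnitudes. Let $b=L^2$. Each level $j=1,\dots,L$ consists of $b^j$ cells of $b^{L-j}$ voters, so there are $n_0=Lb^L$ voters. For every way of choosing one cell from each level, there is a party approved by exactly these cells. The numbers of voters and parties are at most $2^{O(L^3)}$.

A small set of parties misses many cells of a fine level. The next lemma shows that the other parties must therefore receive many seats.

**Lemma 3.3.** *Let $\alpha\ge1$ be an integer, $R\ge1$, and $\ln L\ge160\alpha R$. Extend $G_L$ by a disjoint profile so that $n_0$ divides $n$. For $J=1,\dots,L$, let $W_J$ be a committee of size $k_J=b^Jn/n_0$. Suppose there are sets of parties $Q_j$ with $|Q_j|\le b^j/2$, and reals $\varphi_1\le\dots\le\varphi_{L+1}\le\varphi_1+R$, such that for all $j<J\le L$ the parties of $G_L$ outside $Q_j$ hold at most*
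$$b^J(\varphi_{J+1}-\varphi_j)$$
*seats in $W_J$. Then some $W_J$ is not $\alpha$-core stable.*

*Proof.* Put $\psi_j=4\varphi_j+j/L$. This sequence is strictly increasing, and $\psi_{L+1}-\psi_1\le5R$. For each integer $2\le e\le L/2$, there are at least $L/2$ differences $\psi_{j+e}-\psi_j$, and they sum to at most $5Re$. By Cauchy–Schwarz, their reciprocals sum to at least $L^2/(20Re)$.

We have $\sum_{2\le e\le L/2}1/e\ge\frac12\ln L$. Summing over $e$ and grouping the terms by $J=j+e-1$, we find a $J\le L$ for which the numbers $\delta_j=\psi_{J+1}-\psi_j$ satisfy
$$\sum_{j<J}\frac1{\delta_j}\ge\frac{L\ln L}{40R}\ge4\alpha L.\tag{4}$$
We construct a deviation from $W_J$. The *utility of a cell* is the common value of $u_i(W_J)$ among its voters.

Fix $j<J$. Each party of $G_L$ is approved by exactly one level-$j$ cell. Hence at least $b^j/2$ of these cells approve no party of $Q_j$, and their utilities sum to at most $b^J(\varphi_{J+1}-\varphi_j)$. So at least $b^j/4$ cells have a utility $u$ with
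$$u+1\le4b^{J-j}(\varphi_{J+1}-\varphi_j)+1\le b^{J-j}\delta_j.$$
Let $\xi_j=b^j/(2\alpha L\delta_j)$. From $2/L\le\delta_j\le5R$ and $L\ge10\alpha R$, we get $1\le\xi_j\le b^j/4$. Select $\lfloor\xi_j\rfloor\ge\xi_j/2$ of the cells just found. Their demands $\alpha(u+1)$ sum to at most $\xi_j\alpha b^{J-j}\delta_j\le b^J/L$. Hence there is a list of $b^J/L$ level-$j$ cells in which every selected cell occurs at least $\alpha(u+1)$ times.

For the levels $j\ge J$, take arbitrary lists of the same length. At each position, the entries of the $L$ lists specify a party. Giving one seat for each position defines a committee $T$ with $|T|=b^J/L$.

Let $S$ consist of the voters in the selected cells. Each of them has $u_i(T)\ge\alpha(u_i(W_J)+1)$. By (4),
$$|S|\ge\sum_{j<J}\frac{\xi_j}{2}\,b^{L-j}=\frac{b^L}{4\alpha L}\sum_{j<J}\frac1{\delta_j}\ge b^L.$$
Thus $k_J|S|/n\ge b^J/L=|T|$, and so $q(S)\ge|T|$. ∎

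**Theorem 3.4.** *For all sufficiently large $L$, there is a profile with $n,m\le2^{O(L^3)}$ with the following property. Every portioning that respects single-party ballots, followed by D'Hondt or the quota method, fails $\lfloor(\ln L)/320\rfloor$-core stability for some $k$.*

*Proof.* Take the $c$-padding of $G_L$ with $c=2n_0$. Then $k_J=2cb^J$ lies between $4n_0$ and $n/2$. Let $W_J$ be the outcome at size $k_J$, and let $\rho$ be the restriction of $2c\,r$ to the parties of $G_L$. For these parties, Lemma 3.1 gives $|\rho|\le1$ and
$$W_J(p)\le2k_Jr(p)=2b^J\rho(p).$$

Let $Q_j=\{p:\rho(p)>2/b^j\}$ for $j\le L+1$, so that $|Q_j|\le b^j/2$. A party of $G_L$ with a seat in $W_J$ has $\rho(p)\ge1/(2b^J)$ and hence lies in $Q_{J+1}$. Thus the parties of $G_L$ outside $Q_j$ hold at most $2b^J(\rho(Q_{J+1})-\rho(Q_j))$ seats. Apply Lemma 3.3 with $\varphi_j=2\rho(Q_j)$ and $R=2$. ∎

For D'Hondt, a slightly weaker bound holds with no assumption on the portioning. The proof uses only (1), so it also covers the Sainte-Laguë method, for which $\gamma=2$.

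**Theorem 3.5.** *Fix $\gamma\ge1$ and an apportionment method each of whose outcomes satisfies (1) for some $d>0$. For all sufficiently large $L$, there is a profile with $n,m\le2^{O(L^3)}$ with the following property. If some portioning yields $\alpha$-core stable committees for all $k$, then $\alpha=\Omega(\log L/\log\log L)$.*

*Proof.* We may assume that $\alpha$ is an integer and that $\alpha\le\ln L$. Put $\beta=2\alpha\gamma$. For large $L$, we have $b>8\beta\gamma$. Extend $G_L$ by $n_0$ voters who approve only a new party $p_0$.

Summing the left side of (1) gives $1/d\le k+m$. The new voters can afford $\lfloor k/2\rfloor$ seats for $p_0$, so stability implies
$$\lfloor k/2\rfloor<\alpha\big(\gamma\,r(p_0)(k+m)+1\big).$$
Letting $k\to\infty$ gives $r(p_0)\ge1/\beta$. For $j\le L+1$, define $Q_j=\{p:r(p)>2/b^j\}$ and $\pi_j=r(Q_j)$. Then $|Q_j|\le b^j/2$. Since $p_0\in Q_1$, we have $1/\beta\le\pi_j\le1$.

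Fix $j<J\le L$, and consider the outcome $W_J$ and its divisor $d$ at $k=k_J=2b^J$. Summing the right side of (1) gives $kd\le\gamma$. Every $p\in Q_j$ has $r(p)>4b/k\ge2d$, and hence $W_J(p)\ge r(p)/(2d)$. It follows that $kd\ge\pi_j/2$.

Consequently, every party with a seat has
$$r(p)\ge d/\gamma\ge1/(4\beta\gamma b^J)>2/b^{J+1},$$
and so lies in $Q_{J+1}$. The number of seats outside $Q_j$ is therefore at most
$$\min\Big\{k,\ \frac{\gamma(\pi_{J+1}-\pi_j)}d\Big\}\le\gamma k\min\Big\{1,\ 2\Big(\frac{\pi_{J+1}}{\pi_j}-1\Big)\Big\}\le6\gamma b^J\ln\frac{\pi_{J+1}}{\pi_j}.$$
The last step uses $\min\{1,2(w-1)\}\le3\ln w$ for $w\ge1$.

Take $\varphi_j=6\gamma\ln\pi_j$ and $R=6\gamma\ln\beta$. Since all $W_J$ are $\alpha$-core stable, Lemma 3.3 implies $\ln L<960\,\gamma\alpha\ln(2\alpha\gamma)$. This gives the claim. ∎

## 4 Constructing Approximately Stable Composed Rules

We now match each lower bound and obtain a constant factor for the quota method.

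### 4.1 Preliminaries

Let $y=(y_i)_{i\in V}$ be positive utility targets for a set $V$ of voters. Their *load* is the least $\lambda\ge0$ such that, for every $z:P\to\mathbb R_{\ge0}$, at most $\lambda|z|$ voters of $V$ have $u_i(z)\ge y_i$.

Raising targets or dropping voters cannot increase the load. Multiplying all targets by $a>0$ divides it by $a$. If $V$ is partitioned, the load is at most the sum of the loads of the parts. Finally, bounding the number of voters who reach their targets by $\sum_iu_i(z)/y_i$ gives
$$\lambda\le\max_p\sum_{i\in V\cap N_p}\frac1{y_i}.\tag{5}$$

To describe what survives rounding, define for a vector $x$ and $d>0$
$$y_i(x,d)=d+\sum_{p\in A_i:\ x(p)>d}x(p).$$
This quantity is nondecreasing in $x$.

**Lemma 4.1.** *Let $W$ be a committee of size $k$.*

*(a) If $(u_i(W)+1)_{i\in N}$ has load less than $\alpha n/k$, then $W$ is $\alpha$-core stable.*

*(b) If $W(p)\ge x(p)/d-1$ for all $p$, then $u_i(W)+1\ge y_i(x,d)/(2d)$ for all $i$.*

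*Proof.* (a) Given a deviation $(S,T)$, the vector $z=T/\alpha$ yields $|S|<n|T|/k\le|S|$, a contradiction.

(b) If $x(p)>d$, then $W(p)\ge1$, and so $x(p)/d\le W(p)+1\le2W(p)$. Sum over these parties in $A_i$. ∎

The next lemma is the exchange argument of Brill et al. (2019), run as a local search as in Aziz et al. (2018).

**Lemma 4.2.** *Given $V\subseteq N$ and an integer $t\ge1$, one can compute in polynomial time a committee $Y$ with $|Y|\le|V|/t$ and $\sum_{i\in V\cap N_p}1/(u_i(Y)+1)<t$ for all $p$.*

*Proof.* Start with any committee of size $\kappa=\lfloor|V|/t\rfloor$. Consider its PAV score $\sum_{i\in V}H_{u_i(Y)}$, where $H_j=1+\dots+1/j$. If $p$ violates the inequality, giving it another seat raises the score by at least $t$. The losses from deleting each of the $\kappa+1$ seats individually sum to at most $|V|$. So we can delete one at a loss of at most $|V|/(\kappa+1)\le t-1/(\kappa+1)$. Each such exchange gains at least $1/(n+1)$, and the score of a committee of size $\kappa$ is at most $nH_n$. ∎

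### 4.2 Harmonic Portioning

Majoritarian portioning disregards a voter as soon as one of her parties is selected. The following method reduces her influence gradually. It has an integer parameter $B\ge1$.

**Harmonic portioning.** Initially $x=0$ and all voters are active. The *score* of party $p$ is the largest integer $t\ge1$ with
$$\sum_{i\in N_p\text{ active}}\frac1{u_i(x)+t}\ge1,$$
or $0$ if there is none. While some score is positive, select a party $p$ of highest score $t$ and do the following.

1. Each active supporter $i$ of $p$ pays $t/(u_i(x)+t)$ to $p$.
2. Set $x(p)=t$.
3. Deactivate all voters who have paid at least $B$ in total.

At the end, each voter splits $1/n$ in proportion to her payments. This defines $r$.

Scores never increase. By maximality of $t$, the score of a selected party drops to $0$, so no party is selected twice. A voter with $u_i(x)=0$ is active and gives her parties a positive score. Hence every voter eventually pays, and her first payment is exactly $1$. In particular, $r$ is well defined and decomposable.

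For $B=1$, the score of a party is its number of active supporters and $r=x/n$. This case is *majoritarian portioning*. For general $B$, each voter pays at most $B+1$ and each party $p$ collects at least $x(p)$, so
$$|x|\le(B+1)n\qquad\text{and}\qquad r\ge\frac{x}{(B+1)n}.\tag{6}$$

Let $f_i$ be the value $x(p)$ of the first selected party that $i$ approves, and put $\Lambda=2+\ln\mu$.

**Lemma 4.3.** *For every real $t\ge0$, each party has at most $t$ supporters with $f_i\le t$. Moreover, $(f_i)_{i\in N}$ has load at most $\Lambda$.*

*Proof.* The first claim follows the EJR argument of Brill et al. Let $U=\{i\in N_p:f_i\le t\}$ be nonempty, and consider the first round in which some $i\in U$ pays. At the start of this round, $p$ has score at least $|U|$. The selected party has score $f_i$, so $|U|\le f_i\le t$.

It follows that the $j$th smallest value of $f_i$ within $N_p$ is at least $j$. By (5), the load is at most $H_n\le1+\ln n$.

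For the bound in terms of $m$, let $|z|=a>0$. A voter with $u_i(z)\ge f_i$ has $f_i\le a$. By the first claim, at most $a$ voters have $f_i\le a/m$. For each party, the supporters with $a/m<f_i\le a$ satisfy
$$\sum\frac1{f_i}\le\int_0^a\frac{dt}{\max\{t,a/m\}}=1+\ln m.$$
By (5), at most $a(1+\ln m)$ voters in this range reach their targets. Hence the load is at most $2+\ln m$. ∎

**Proposition 4.4.** *Majoritarian portioning composed with any lower-quota method is $(2+\ln\mu)$-core stable.*

*Proof.* Every voter has $u_i(W)+1\ge\lfloor kf_i/n\rfloor+1>kf_i/n$. By Lemma 4.3, the load of $(u_i(W)+1)_i$ is less than $\Lambda n/k$. Apply Lemma 4.1(a). ∎

This rule satisfies EJR (Brill et al., 2019, Theorem 4.1), so Theorem 3.2 is tight up to a constant factor. From now on, harmonic portioning uses
$$B=1+\big\lceil\log_2(2+\lceil\log_2\mu\rceil)\big\rceil,$$
so that $e^{B-1}\ge\Lambda$. This small budget suffices because a voter's utility grows exponentially in her payments.

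**Lemma 4.5.** *Let $x$ be the final vector of harmonic portioning, with any parameter $B$ satisfying $e^{B-1}\ge\Lambda$. For every $d>0$, the load of $(y_i(x,d))_{i\in N}$ is less than $3$.*

*Proof.* Consider the moment at which all rounds with score greater than $d$ have been completed. Let $x'$ be the vector at that moment, so that $y_i(x,d)=u_i(x')+d$.

After her first payment, a voter with current utility $u$ pays $t/(u+t)\le\ln((u+t)/u)$ for an increase of $t$. Her payments so far therefore total at most $1+\ln(u_i(x')/f_i)$. So every inactive voter has $u_i(x')\ge e^{B-1}f_i\ge\Lambda f_i$. By Lemma 4.3, the inactive voters contribute load at most $1$.

Let $t=\lfloor d\rfloor+1$. All scores are now below $t$, so for every $p$,
$$\sum_{i\in N_p\text{ active}}\frac1{u_i(x')+t}<1.$$
We also have $u_i(x')+t\le2y_i(x,d)$. For $d\ge1$, this holds because $t\le2d$. For $d<1$, it holds because $x'=x$ and $u_i(x)\ge1=t$. By (5), the active voters contribute load less than $2$. ∎

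**Theorem 4.6.** *Harmonic portioning is decomposable, and its composition with any lower-quota method is $6(B+1)$-core stable, where $B=O(\log\log\mu)$.*

*Proof.* Put $d=(B+1)n/k$. By (6) and lower quota, $W(p)\ge\lfloor x(p)/d\rfloor$. By Lemmas 4.1(b) and 4.5, the load of $(u_i(W)+1)_i$ is less than $6d$. Apply Lemma 4.1(a). ∎

*Remark.* The barrier in Theorem 3.2 depends on EJR holding exactly. Mix majoritarian and harmonic portioning with weights $1-\varepsilon$ and $\varepsilon$. The proof above then gives $6(B+1)/\varepsilon$-core stability. By Lemma 4.3, every nonempty group $S$ with a commonly approved party still contains a voter with utility at least $\lfloor(1-\varepsilon)k|S|/n\rfloor$.

### 4.3 The Quota Method Admits a Constant Factor

Unlike D'Hondt, the quota method cannot give many leftover seats to one large party. It must pass them down the list of parties. We exploit this by creating many leftover seats and arranging that the right parties are next in line.

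**Theorem 4.7.** *There is a portioning method whose composition with the quota method is $380$-core stable.*

*Proof.* We use lower quota, upper quota, and one further property:

(C) If $r(p)>r(p')$ and $p'$ has a seat, then so does $p$.

Property (C) holds because a party with a positive share and no seat is always considered, with quotient $r(p)$.

*Step 1: Reference utilities.* Let $Z$ be the committee from Lemma 4.2 for $V=N$ and $t=1$, and put $v_i=u_i(Z)$. Then $|Z|\le n$, and the inequality of the lemma forces $v_i\ge1$. By (5), the load of $(v_i)_i$ is less than $2$.

*Step 2: Samples.* Let $t$ range over the powers of two in $[1,n]$. Given a subset $Q_t$ of the support of $Z$, let $Z_t(p)=\max\{Z(p),t\}$ on $Q_t$ and $Z_t(p)=0$ elsewhere. Define
$$F_t=\{i:v_i\ge2t,\ u_i(Z_t)<v_i/2\},\qquad e_t=\sum_{i:\,v_i\ge2t}\frac{4t}{v_i}.$$

Include each $p$ in $Q_t$ independently with probability $\min\{1,Z(p)/t\}$. Then $\mathbb E|Q_t|\le n/t$, and $Z_t(p)$ has mean $Z(p)$ and variance at most $tZ(p)$. Hence
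$$\Psi_t=\sum_{i:\,v_i\ge2t}\frac{4(u_i(Z_t)-v_i)^2}{v_i^2}$$
satisfies $|F_t|\le\Psi_t$ and $\mathbb E\Psi_t\le e_t$. Fix an outcome with
$$t|Q_t|/n+\Psi_t/e_t\le2,\tag{7}$$
omitting the second term if $e_t=0$. Then $|Q_t|\le2n/t$ and $|F_t|\le2e_t$. Note that $Z_1=Z$ and $F_1=\emptyset$.

Each voter contributes at most $4$ to $\sum_te_t$, so $\sum_t|F_t|\le8n$. Let $Y_t$ be the committee from Lemma 4.2 for $F_t$ and $t$. Define the integer vector
$$z=Z+\sum_ttY_t,\qquad\text{so that}\qquad|z|\le9n.$$

*Step 3: The portioning.* Enumerate the parties as $p_1,\dots,p_m$ by listing the sets $Q_t$ in order of decreasing $t$, skipping repetitions, and then listing the remaining parties. The set $Q_t$ lies within the first $4n/t$ positions. Let $z^{(j)}$ be the $j$th largest entry of $z$, and set
$$x(p_j)=\max\{z(p_j),z^{(j)}\}+2^{-j},\qquad r(p)=\frac{x(p)}{2|x|}+\frac1{2m}.$$
Then $|x|\le2|z|+1\le19n$.

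We claim that $p_j$ receives a seat whenever $j\le k/8$. Suppose that $l>j$ and $x(p_l)\ge x(p_j)$. Since $2^{-l}<2^{-j}$ and $z^{(l)}\le z^{(j)}$, this requires $z(p_l)>z^{(j)}$, which holds for at most $j-1$ parties. Thus fewer than $2j$ parties have share at least $r(p_j)$.

If $p_j$ has no seat, then by (C) these parties hold all seats. Also, $k/(2m)<1$ by lower quota for $p_j$. By upper quota, each party holds fewer than $kx(p)/(2|x|)+2$ seats. Hence $k<k/2+4j$, which proves the claim.

*Step 4: Stability.* We may assume $k\ge380$, since otherwise no deviation reaches utility $380$. Put $d=38n/k$. Lower quota gives $W(p)\ge\lfloor z(p)/d\rfloor$.

Let $t\ge1$ be the least power of two with $t\ge d$. Either $t=1$ or $t<2d$, and in both cases $t\le n$. Since $4n/t\le4k/38<k/8$, every party in $Q_t$ has a seat. So for $p\in Q_t$,
$$W(p)\ge\max\{1,\lfloor Z(p)/d\rfloor\}\ge Z_t(p)/(2d).$$
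The last inequality is immediate if $Z_t(p)=Z(p)$. Otherwise $Z_t(p)=t>1$, and it follows from $t<2d$.

Consider $i\notin F_t$. If $u_i(Z_t)\ge v_i/2$, then $u_i(W)\ge v_i/(4d)$. If not, then $t>1$ and $v_i<2t<4d$. In both cases $u_i(W)+1\ge v_i/(4d)$. By Step 1, these voters contribute less than $8d$ to the load of $(u_i(W)+1)_i$.

If $F_t$ is nonempty, then $t>1$, and $W\ge Y_t$ because $t\ge d$. By Lemma 4.2 and (5), the voters in $F_t$ contribute less than $t<2d$. The total load is less than $10d=380n/k$, and Lemma 4.1(a) applies. ∎

*Remark.* Hamilton's largest-remainder method also satisfies both quota conditions and (C), so the same portioning works for it.

### 4.4 The Optimal Factor for D'Hondt

D'Hondt redistributes the shares of parties that win no seat. We can use this to improve slightly on Theorem 4.6 and match Theorem 3.5. The proof is in Appendix A.

**Theorem 4.8.** *There is a portioning method whose composition with D'Hondt is $O(\log\log\mu/\log\log\log\mu)$-core stable.*

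*Remark.* Brill et al. require portioning methods to be *faithful*, that is, to return the true vote shares when all ballots are singletons. Decomposable methods are faithful. The methods of Theorems 4.7 and 4.8 can be redefined to return the true shares on such profiles, where lower quota then implies core stability. Indeed, a deviation $(S,T)$ would need $T(p)>k|N_p|/n$ for each party supported in $S$, and hence $|T|>q(S)$.

## 5 Computational Aspects

All portionings in Section 4 are rational and can be computed in time polynomial in $n$ and $m$. Harmonic portioning has at most $m$ rounds, and every score is an integer between $0$ and $n$. The method of Theorem 4.8 makes at most $2n+1$ calls to this procedure and to Lemma 4.2.

For Theorem 4.7, the left side of (7) is a quadratic polynomial in independent indicator variables. The method of conditional expectations therefore finds each $Q_t$ deterministically. Both apportionment methods then need $k$ iterations, so the composed rules run in polynomial time when $k$ is encoded in unary.

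## 6 Discussion

Our lower bounds cannot be attributed to committee monotonicity alone. By the usual doubling argument, one can list the seats of PAV committees of sizes $1,2,4,\dots$ in succession. The first $k$ seats then contain a PAV committee of size greater than $k/4$. They are $4$-core stable, by the exchange argument of Lemma 4.2 together with (5) and Lemma 4.1(a). The unbounded factors in Table 1 thus come from summarizing the ballots by shares.

The results are asymptotic. We have not optimized the constants, and our bounds separate the entries of Table 1 only for elections far larger than any real one. It would be useful to know the exact factors for small numbers of parties.

Finally, the constant-factor construction gives every party a positive share, even a party that nobody approves. By Theorem 3.4, some distortion is unavoidable: any constant-factor portioning for the quota method must sometimes credit a party with less than the share of voters who approve that party alone.

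## References

H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 48(2):461–485, 2017.

H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández, and P. Skowron. On the complexity of extended and proportional justified representation. *AAAI*, 2018.

H. Aziz, A. Bogomolnaia, and H. Moulin. Fair mixing: the case of dichotomous preferences. *EC*, 2019.

H. Aziz, P. Lederer, X. Lu, M. Suzuki, and J. Vollen. Approximately fair and population consistent budget division via simple payment schemes. arXiv:2412.02435, 2024.

M. L. Balinski and H. P. Young. The quota method of apportionment. *American Mathematical Monthly*, 82(7):701–730, 1975.

M. L. Balinski and H. P. Young. *Fair Representation*. Yale University Press, 1982.

P. Becker, M. Greger, and D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.

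F. Brandl, F. Brandt, M. Greger, D. Peters, C. Stricker, and W. Suksompong. Funding public projects: a case for the Nash product rule. *Journal of Mathematical Economics*, 99, 2022.

M. Brill, P. Gölz, D. Peters, U. Schmidt-Kraepelin, and K. Wilker. Approval-based apportionment. arXiv:1911.08365, 2019.

B. Fain, K. Munagala, and N. Shah. Fair allocation of indivisible public goods. *EC*, 2018.

P. Gölz and H. Yaghoubizade. Approval-based apportionment: like portioning, approximately like committee voting. arXiv:2608.27605, 2026.

Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. *STOC*, 2020.

K. Munagala, Y. Shen, K. Wang, and Z. Wang. Approximate core for committee selection via multilinear extension and market clearing. *SODA*, 2022.

D. Peters and P. Skowron. Proportionality and the limits of welfarism. *EC*, 2020.

P. Speroni di Fenizio and D. A. Gewurz. The space of all proportional voting systems and the most majoritarian among them. *Social Choice and Welfare*, 52(4):663–683, 2019.

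## A Omitted Proof

*Proof of Theorem 4.8.* We divide the voters according to the magnitude of the shares that first represent them. Groups with smaller shares get larger weights. These weights only affect the outcome once the house is large enough for those shares to win seats.

Let $B$ be as in Theorem 4.6, and put $g=\lceil\frac12\log_2B\rceil$ and $K=2^{g+1}$. Note that $1\le g\le n$. Let $x_0$ and $(f_i)_i$ come from majoritarian portioning, so that $|x_0|=n$.

Sort the voters by nonincreasing $f_i$ and split them into nonempty consecutive groups $V_1,\dots,V_g$, each of size at most $2n/g$. Put $\tau_j=\max_{i\in V_j}f_i$. By Lemma 4.3,
$$\text{each party has at most }\tau_j\text{ supporters in }V_j\cup\dots\cup V_g.\tag{8}$$

For each $j$, define two vectors.

- Let $x_j$ be the final vector of harmonic portioning, with parameter $B$, run on the voters $V_j$ alone. By (6), $|x_j|\le2(B+1)n/g$. A score never exceeds the number of supporters, so by (8) all entries of $x_j$ are at most $\tau_j$.
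- Let $Y_j$ be the committee from Lemma 4.2 for $V=N$ and $t=\tau_j$. Then $\tau_j|Y_j|\le n$.

Let $x$ be the coordinatewise maximum of the vectors
$$Kx_0,\qquad K\tau_jY_j,\qquad2^jx_j\qquad(j=1,\dots,g),$$
and return $r=x/|x|$.

Fix $k$. Rescaling (1) gives a $d>0$ with $x(p)/d-1\le W(p)\le x(p)/d$ for all $p$. Let $h$ be the largest index with $2^h\tau_h\ge d$, or $h=0$ if there is none. Only parties with $x(p)\ge d$ win seats, and for $j>h$ all entries of $2^jx_j$ are below $d$. Therefore
$$kd\le\sum_{p:\,x(p)\ge d}x(p)\le(g+1)Kn+2^{h+2}(B+1)\,n/g.\tag{9}$$

We bound the load of $(y_i(x,d))_i$ in three parts, some of which may be empty.

- *Groups $V_j$ with $j>h$.* Here $y_i(x,d)\ge d>2^{h+1}\tau_{h+1}$. By (8) and (5), these groups together contribute at most $2^{-h-1}$.
- *The group $V_h$.* Here $y_i(x,d)\ge2^hy_i(x_h,d/2^h)$. By Lemma 4.5, it contributes less than $3\cdot2^{-h}$.
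- *Groups $V_j$ with $j<h$.* Here $Kf_i\ge K\tau_h>d$, and all positive entries of $K\tau_hY_h$ exceed $d$. Hence
$$y_i(x,d)\ge K\tau_h\max\{1,u_i(Y_h)\}\ge K\tau_h\,(u_i(Y_h)+1)/2.$$
By Lemma 4.2 and (5), these groups together contribute at most $2/K\le2^{-h}$.

The total is less than $5\cdot2^{-h}$. By Lemma 4.1(b), the load of $(u_i(W)+1)_i$ is less than $10d\cdot2^{-h}$. By (9) and Lemma 4.1(a), the committee is $\alpha$-core stable for
$$\alpha=10(g+1)2^{g+1}+\frac{40(B+1)}g=O\Big(\sqrt B\log B+\frac B{\log B}\Big)=O\Big(\frac{\log\log\mu}{\log\log\log\mu}\Big).\qquad∎$$
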